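# Lifelong Learning in Changing Environments at the i.i.d. Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lifelong learning when the task environment changes over time and only the expected quality of each transfer algorithm stays constant. Known PAC-Bayesian guarantees for this scenario have worst-case order $\sqrt{K/n}$, where $n$ is the number of tasks and $K$ is the divergence of the hyper-posterior from the hyper-prior. We remove the divergence from the leading term. For transfer algorithms of pseudo-dimension $d$, a corrected empirical error estimates the expected error of all hyper-posteriors simultaneously at the i.i.d. rate $O(\sqrt{d/n})$, up to an additive remainder. A first construction has remainder $O(K/n)$. A second has remainder $n^{-1+o(1)}\log^3(2+K)$ for fixed $d$. Both bounds also contain task-level terms, which disappear if one example per task is held out. We show that neither the correction nor a remainder logarithmic in $K$ can be avoided.

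## 1 Introduction

A learner that meets many small tasks can compensate for the shortage of labels by finding out how to pass information from one task to the next. Guarantees for such *lifelong learning* go back to Baxter [1], whose tasks are drawn i.i.d. from a fixed environment. His model has since received a PAC-Bayesian treatment [2], including fast rates [3, 4].

Pentina and Lampert [5] went beyond i.i.d. tasks in two ways. In their first scenario the tasks are linked by a dependency graph. In the second, which is our subject, the environment may react to the whole history, and the learner chooses among *transfer algorithms* whose expected quality is constant in time. Their main bound for this scenario has an environment-level term of order $K/\sqrt n$. PAC-Bayesian inequalities for martingales [6, 7] and for processes with short memory [8] reduce it to $\sqrt{K/n}$. To our knowledge, this is the best published worst-case rate in terms of $K$.

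For i.i.d. tasks the divergence is not needed. If the algorithms have pseudo-dimension $d$, uniform convergence gives the rate $\sqrt{d/n}$, and dependency graphs only add a chromatic factor [9]. The difference matters, because $K$ may have to be large even for thresholds [10]. In a changing environment, however, uniform convergence is governed by sequential complexities [11], which $d$ does not control. Known ways of recovering rates in terms of $d$ restrict the data distributions, for example by smoothness [12, 13].

We recover the i.i.d. rate without any further assumption on how the environment changes, by replacing the empirical error with a different estimate. First, we prove a bound with environment-level term $\sqrt{d/n}+K/n$. Second, we make the lower-order term polylogarithmic in $K$. For fixed $d$, the environment-level term then has the i.i.d. order for all $K\le\exp(n^{\alpha})$ with $\alpha<1/6$, whereas $\sqrt{K/n}$ is vacuous from $K=n$ on. Like the bound of [5], both results are uniform over hyper-posteriors, so they certify a hyper-posterior however it was chosen.

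The proofs borrow iterative reweighting from range searching [14], chaining and its PAC-Bayesian form [15], telescoping estimates from multilevel Monte Carlo [16], and priors learned on part of the data [17].

## 2 Preliminaries

We use the model of [5, Section 4]. Let $E_i$ consist of the $i$-th environment, the task drawn from it, and its sample $S_i$, for $i=1,\dots,n$ with $n\ge3$. The environment may depend on $E_1,\dots,E_{i-1}$. Given this history and the task, $S_i$ consists of $m$ independent examples from the task's distribution $D_i$.

A transfer algorithm $A\in\mathcal A$ returns a distribution $Q_i=A(S_i,S_{i-1})$ over hypotheses. For a loss $\ell$ with values in $[0,1]$, put

$$\mathrm{er}_i(A)=\mathbf E_{h\sim Q_i}\mathbf E_{(x,y)\sim D_i}\ell(h(x),y),\qquad \widehat{\mathrm{er}}_i(A)=\mathbf E_{h\sim Q_i}\frac1m\sum_{(x,y)\in S_i}\ell(h(x),y).$$

As in [5], we assume that there is a function $\mathrm{er}$ with

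$$\mathbf E[\mathrm{er}_i(A)\mid E_1,\dots,E_{i-2}]=\mathrm{er}(A)\quad\text{for all }A\in\mathcal A,\ i\ge2.\tag{1}$$

For a distribution $\mathcal Q$ on $\mathcal A$ we write $f(\mathcal Q)=\mathbf E_{A\sim\mathcal Q}f(A)$, and $\pi\mathcal Q$ for its image under a map $\pi$. The hyper-prior $\mathcal P$ is fixed in advance. The reference priors $P_i$ over hypotheses may depend on $A$ and on earlier tasks. Losses are jointly measurable in all arguments, and $C$ denotes universal constants. The result we improve is the following.

**Theorem 1** ([5, Theorem 7]). *Let $\widehat{\mathrm{er}}=\frac1{n-1}\sum_{i=2}^n\widehat{\mathrm{er}}_i$. With probability at least $1-\delta$, all $\mathcal Q$ satisfy*

$$\begin{aligned}\mathrm{er}(\mathcal Q)\le{}&\widehat{\mathrm{er}}(\mathcal Q)+\frac{\sqrt{(n-1)m}+1}{(n-1)\sqrt m}\mathrm{KL}(\mathcal Q\|\mathcal P)+\frac{1+2\log(2/\delta)}{2\sqrt{n-1}}\\&+\frac{\sum_{i=2}^n\mathbf E_{A\sim\mathcal Q}\mathrm{KL}(Q_i\|P_i)}{(n-1)\sqrt m}+\frac{n-1+8\log(2/\delta)}{8(n-1)\sqrt m}.\end{aligned}$$

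We measure the richness of $\mathcal A$ through the level sets of its losses.

**Definition 1** (Cuts). *A cut is a set $Z=\{A:\mathbf E_{h\sim A(S,S')}\ell(h(x),y)>u\}$, for samples $S,S'$, an example $(x,y)$ and $u\in[0,1]$. It separates two algorithms if it contains exactly one of them. The cells of a set of cuts are the classes of algorithms that none of these cuts separates.*

*The pseudo-dimension $d$ is the largest $k$ for which some $k$ cuts have $2^k$ cells. The dual dimension $d^*$ is the largest size of a set of algorithms all of whose subsets are restrictions of cuts.*

We assume $d<\infty$ and replace a zero dimension by $1$. Then $d^*<2^{d+1}$ [18]. For a distribution $\nu$ on cuts, let $\mathrm{dist}_\nu(A,A')$ be the probability that $Z\sim\nu$ separates $A$ and $A'$. We use three classical facts about finite sets $F\subset\mathcal A$.

- **(F1)** [19] Any $k$ cuts have at most $(k+1)^d$ cells. Cuts have at most $(|F|+1)^{d^*}$ different restrictions to $F$.
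- **(F2)** [20] For $\rho\le1/e$ there is a map $p:F\to F$ with $\mathrm{dist}_\nu(A,pA)\le\rho$ for all $A$, and with at most $e(d+1)(2e/\rho)^d\le\rho^{-5d}$ values. Dually, for every $\tau>0$, finitely many cuts approximate every cut up to $\mathcal P$-measure $\tau$.
- **(F3)** [21] For $\varepsilon\le1$, some $\lceil Cd\varepsilon^{-1}\log(2/\varepsilon)\rceil$ cuts separate all pairs in $F$ with $\mathrm{dist}_\nu>\varepsilon$.

Let $\nu^*$ be the law of the cut formed from $S_2,S_1$, a fresh example from $D_2$ and a uniform $u$. This cut contains $A$ with probability $\mathrm{er}(A)$, so

$$|\mathrm{er}(A)-\mathrm{er}(A')|\le\mathrm{dist}_{\nu^*}(A,A').\tag{2}$$

Our learner works in *rounds* $t\le n/2$. In round $t$ it forms a cut $Z_t$ from $S_{2t},S_{2t-1}$, a uniformly chosen example of $S_{2t}$ and a uniform $u$. It records $X_t(A)=\mathbb I[A\in Z_t]$. All its other random choices use fresh seeds that are independent of tasks and cuts. Probabilities below include the learner's randomness.

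Let $\mathcal G_t$ be generated by $E_1,\dots,E_{2t}$, by $Z_1,\dots,Z_t$ and by all the seeds. The next two lemmas are standard and are proved in the supplementary material.

**Lemma 1.** *Let $\gamma_t(A)=\min\{1,\sqrt{\mathrm{KL}(Q_{2t}\|P_{2t})/m}\}+1/\sqrt m$. Then*

$$\big|\mathbf E[X_t(A)\mid\mathcal G_{t-1}]-\mathrm{er}(A)\big|\le\mathbf E[\gamma_t(A)\mid\mathcal G_{t-1}].\tag{3}$$

Since $\gamma_t(A)\le(\mathrm{KL}(Q_{2t}\|P_{2t})+3)/(2\sqrt m)$, these are task-level terms of the same kind as in Theorem 1. We only use (3) and $0\le\gamma_t\le2$. If $Z_t$ is formed from one additional, held-out example from $D_{2t}$, then (3) holds with $\gamma_t=0$.

**Lemma 2.** *Let $\mathcal P$ be a $\mathcal G_0$-measurable distribution on a finite set. Let $Y_t(A)\in[-5,5]$ be $\mathcal G_t$-measurable, and let $b_t(A)\le\mathbf E[Y_t(A)\mid\mathcal G_{t-1}]$ be $\mathcal G_{t-1}$-measurable. For $0<\lambda\le1/10$, with probability at least $1-\delta$, all $\mathcal Q$ satisfy*

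$$\sum_{t=1}^Tb_t(\mathcal Q)\le\sum_{t=1}^T\mathbf E_{A\sim\mathcal Q}\big[Y_t(A)+5\lambda|Y_t(A)|\big]+\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(1/\delta)}\lambda.$$

## 3 Moving the divergence to a lower-order term

We will round every algorithm to a member of a small set, in such a way that the next cut rarely separates the two. The law of the next cut is unknown, so (F2) cannot be applied to it. The following lemma gets around this.

**Lemma 3.** *Let $\Omega,\Pi,\mathcal Z$ be finite and $c:\Omega\times\Pi\times\mathcal Z\to[0,1]$. Suppose that for every distribution $\nu$ on $\mathcal Z$, some $\pi$ has $\mathbf E_{z\sim\nu}c(\omega,\pi,z)\le\rho$ for all $\omega$.*

*(a) For every distribution $w$ on $\Omega$ there is a distribution $p_w$ on $\Pi$ with $\mathbf E_{\pi\sim p_w}\mathbf E_{\omega\sim w}c(\omega,\pi,z)\le\rho$ for all $z$.*

*(b) Fix $z_1,\dots,z_T$, a distribution $w_1$ and $\eta>0$. Draw $\pi_t\sim p_{w_t}$, put $c_t(\omega)=c(\omega,\pi_t,z_t)$, and update $w_{t+1}\propto w_te^{\eta c_t}$. With probability at least $1-\delta$, all distributions $\mathcal Q$ on $\Omega$ satisfy*

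$$\sum_{t=1}^Tc_t(\mathcal Q)\le\frac{\mathrm{KL}(\mathcal Q\|w_1)+\log(1/\delta)+T\rho e^\eta}{\eta}.$$

*Proof.* Part (a) is von Neumann's minimax theorem.

For (b), let $W_t=\mathbf E_{w_1}\exp(\eta\sum_{j\le t}c_j)$. Then $W_t/W_{t-1}=\mathbf E_{w_t}e^{\eta c_t}\le1+e^\eta\mathbf E_{w_t}c_t$. Given the earlier draws, this has expectation at most $1+\rho e^\eta$. Hence $\mathbf EW_T\le\exp(T\rho e^\eta)$. Markov's inequality and the Donsker–Varadhan inequality give the claim. $\square$

A first rounding uses no data and makes the set of algorithms finite.

**Lemma 4.** *For $\eta\ge1$ there is a random map $\pi_0:\mathcal A\to\mathcal A$, independent of the tasks and with at most $e^{5d\eta}$ values, such that with probability at least $1-\delta$ all $\mathcal Q$ satisfy*

$$|\mathrm{er}(\mathcal Q)-\mathrm{er}(\pi_0\mathcal Q)|\le\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(4/\delta)}\eta.$$

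*Proof.* Put $\tau=e^{-\eta}$ and take finitely many cuts that approximate every cut up to $\mathcal P$-measure $\tau$. From each of their cells of positive measure, draw a representative from $\mathcal P$ conditioned on the cell. Let $\pi'$ map each algorithm to its representative, and null cells to any representative.

For an independent $A\sim\mathcal P$, both $A$ and $\pi'A$ have law $\mathcal P$ and lie in the same cell. A given cut therefore separates them with probability at most $2\tau$.

Now apply (F2) and Lemma 3(a) to the representatives, with $w=\pi'\mathcal P$ and with $c(A,\pi,Z)$ the indicator that $Z$ separates $A$ and $\pi A$. This gives a random map $\pi''$ with at most $\tau^{-5d}$ values and separation probability at most $\tau$.

Let $\pi_0=\pi''\pi'$ and $g(A)=|\mathrm{er}(A)-\mathrm{er}(\pi_0A)|$. By (2), $\mathbf E\,g(\mathcal P)\le3\tau$, so $\mathbf E\,\mathbf E_{\mathcal P}e^{\eta g}\le1+3\tau e^\eta=4$. Conclude by the Markov and Donsker–Varadhan inequalities. $\square$

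All algorithms used from now on lie in the finite range of $\pi_0$. Thus (3) also applies to algorithms chosen in a $\mathcal G_{t-1}$-measurable way.

A *rounding stage* takes a finite set $F$ with a prior $\mathcal P$, both determined by the past, an accuracy $\rho\le1/e$, and the next $T$ rounds. Let $\Pi$ be the set of maps $F\to F$ with at most $\rho^{-5d}$ values, and let $c(A,\pi,Z)$ indicate that $Z$ separates $A$ and $\pi A$. By (F2), Lemma 3 applies. We run it on the observed cuts with $w_1=\mathcal P$ and $\eta=1$, and define

$$\mathcal Q'=\frac1T\sum_t\pi_t\mathcal Q,\qquad\mathcal P'=\frac1T\sum_t\mathrm{Unif}(\pi_tF),$$

$$\widehat\Delta(\mathcal Q)=\frac1T\sum_t\big[X_t(\mathcal Q)-X_t(\pi_t\mathcal Q)\big],\qquad G(\mathcal Q)=\frac1T\sum_t\big[\gamma_t(\mathcal Q)+\gamma_t(\pi_t\mathcal Q)\big].$$

**Lemma 5.** *Every $\mathcal Q$ has $\mathrm{KL}(\mathcal Q'\|\mathcal P')\le5d\log(1/\rho)$. For $0<\lambda\le1/10$, with probability at least $1-3\delta$, all $\mathcal Q$ satisfy*

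$$|\mathrm{er}(\mathcal Q)-\mathrm{er}(\mathcal Q')-\widehat\Delta(\mathcal Q)|\le2G(\mathcal Q)+14\lambda\rho+2\,\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(1/\delta)}{\lambda T}.\tag{4}$$

*Proof.* The first claim follows from joint convexity of the divergence. For the second, note that $\pi_t$ is $\mathcal G_{t-1}$-measurable. By (3), Lemma 2 applies, for either sign, to

$$b_t(A)=\pm[\mathrm{er}(A)-\mathrm{er}(\pi_tA)],\qquad Y_t(A)=\pm[X_t(A)-X_t(\pi_tA)]+\gamma_t(A)+\gamma_t(\pi_tA).$$

We have $|Y_t(A)|\le c_t(A)+\gamma_t(A)+\gamma_t(\pi_tA)$. Lemma 3(b) bounds $\frac1T\sum_tc_t(\mathcal Q)$ by $e\rho+(\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(1/\delta))/T$. Substituting gives (4). $\square$

Several stages in succession yield the first of our two bounds.

**Theorem 2.** *Let $a_0=n/(d+\log(1/\delta))$ and $a_{j+1}=3\log a_j$. Let $J\ge1$ be such that $a_0,\dots,a_{J-1}\ge20$. There is an estimate $\overline{\mathrm{er}}:\mathcal A\to\mathbb R$, computed from the samples, such that with probability at least $1-\delta$ all hyper-posteriors $\mathcal Q$ satisfy*

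$$|\mathrm{er}(\mathcal Q)-\overline{\mathrm{er}}(\mathcal Q)|\le C\sqrt{\frac{d\,a_J+\log(1/\delta)}n}+C\,\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)}n+2\Gamma(\mathcal Q).\tag{5}$$

*Here $\Gamma(\mathcal Q)$ is an observable sum of $2J+1$ averages of the task-level terms $\gamma_t$, taken under rounded versions of $\mathcal Q$.*

*Proof.* Apply Lemma 4 with $\eta=n$ and failure probability $\delta/4$. Put $\mathcal Q_0=\pi_0\mathcal Q$ and $\mathcal P_0=\pi_0\mathcal P$, which does not increase the divergence.

For $j=0,\dots,J-1$, run a rounding stage with $\rho_j=a_j^{-3}$ and $T_j$ rounds. It turns $(\mathcal Q_j,\mathcal P_j)$ into $(\mathcal Q_{j+1},\mathcal P_{j+1})$, whose divergence is at most $5da_{j+1}$. Then use $T_J$ further rounds. We take $T_0=T_J=\lfloor n/6\rfloor$, and $T_j=\lfloor n/a_j\rfloor\ge n/(2a_j)$ otherwise. Since $a_{j+1}\le a_j/2$ for $j<J$, at most $n/3+n/10$ rounds are needed. With sums over $t$ running over the last $T_J$ rounds, define

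$$\overline{\mathrm{er}}(\mathcal Q)=\sum_{j<J}\widehat\Delta_j(\mathcal Q_j)+\frac1{T_J}\sum_tX_t(\mathcal Q_J),\qquad\Gamma(\mathcal Q)=\sum_{j<J}G_j(\mathcal Q_j)+\frac1{T_J}\sum_t\gamma_t(\mathcal Q_J).$$

Both are linear in $\mathcal Q$. The estimation error telescopes, and its parts other than $2\Gamma$ are bounded as follows.

*Stage $0$.* Use (4) with $\lambda=1/10$ and $\delta/12$. Together with Lemma 4, this contributes at most $C\,\mathrm{KL}(\mathcal Q\|\mathcal P)/n+C/a_0$.

*Stages $0<j<J$.* Use (4) with $\delta/(2a_j)$ and $\lambda=\min\{1/10,\ a_j^{5/2}a_0^{-1/2}\}$. The contribution is at most

$$\frac{14\lambda}{a_j^3}+\frac{Ca_j^2}{\lambda a_0}\le\frac C{\sqrt{a_ja_0}}+\frac{Ca_j^2}{a_0}.$$

The sum over $j$ is at most $Ca_0^{-1/2}+Ca_1^2/a_0\le Ca_0^{-1/2}$.

*Last rounds.* Put $v=(da_J+\log(1/\delta))/n\le1$. Apply Lemma 2 to $Y_t=\pm X_t+\gamma_t$ with $\lambda=\sqrt v/10$ and $\delta/8$. This contributes at most $C\sqrt v$.

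Finally, $1/a_0\le v$, and the failure probabilities sum to less than $\delta$. $\square$

With $J=1$, the leading term is of order $\sqrt{d\log(n/d)/n}$ for fixed $\delta$, and there are three task-level averages. The largest admissible $J$ is at most of the order of the iterated logarithm of $n$. It has $a_J<20$, which gives the i.i.d. rate with no logarithmic factor. In the range $d\ll K\ll n$, the sum $\sqrt{d/n}+K/n$ is of smaller order than $\sqrt{K/n}$.

## 4 Large divergences

The bound (5) is still vacuous for $K\ge n$. To go further we must shrink the set of algorithms while preserving the expected error of *every* algorithm, including those on which the observed cuts happen to be misleading. We do so by searching for a partition on whose cells $\mathrm{er}$ is almost constant.

In this section $\gamma\in[0,1]$ is a constant for which (3) holds with $\gamma_t\equiv\gamma$. If all task-level divergences are at most $k_0$, Lemma 1 allows $\gamma=\min\{1,(\sqrt{k_0}+1)/\sqrt m\}$. With a held-out example, $\gamma=0$.

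Fix a finite set $F$ and identify cuts with their restrictions to $F$.

**Definition 2** (Oscillation). *For a set $U$ of cuts, $\mathrm{osc}(U)$ is the largest value of $|\mathrm{er}(A)-\mathrm{er}(A')|$ over $A,A'\in F$ in a common cell of $U$. For a list $\mathcal L$ of such sets, $\mathrm{osc}(\mathcal L)=\min_{U\in\mathcal L}\mathrm{osc}(U)$.*

The learner knows the list but not its best member. We show how it can shorten the list at a small cost in oscillation.

Suppose $\mathcal L$ has at most $e^H$ members, each with at most $e^\kappa$ cuts, where $\kappa\ge\log(n(2+H))$. We use $R$ *blocks* of $B\ge2$ consecutive rounds. A block separates two algorithms if one of its cuts does. Put

$$\varepsilon=2\gamma+\frac2B,\qquad M=16+\frac{100H}R,\qquad r_i=2^iC_1d\kappa,$$

where $C_1$ is a large universal constant. Let $I\ge0$ be the first index with $r_I\ge M$. Then $2I+3\le C\log(2+H)$.

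Call a pair *distant* if $|\mathrm{er}(A)-\mathrm{er}(A')|\ge\varepsilon$. By (3), each cut separates a previously chosen distant pair with conditional probability at least $2/B$. So a block fails to separate it with conditional probability at most $e^{-2}<1/4$.

**Links.** Let $\nu$ be any distribution on blocks, and let $\mathrm{dist}_\nu$ be the probability of separation by a block. It is at most $B$ times the distance under a uniformly chosen cut of the block. Apply (F2) and (F3) to the latter distance at radii $e^{-3r_i}$, and note that $e^{r_0}\ge4B$. For every $\nu$ we can then fix:

- maps $p_i:F\to F$, for $i\le I$, with at most $e^{15dr_i}$ values and $\mathrm{dist}_\nu(A,p_iA)\le e^{-2r_i}/4$;
- a set $U(\nu)$ of at most $e^{5r_0}$ cuts whose cells have diameter at most $e^{-2r_0}/4$.

For $A,A'$ in a common cell of $U(\nu)$, consider the path

$$A,\ p_IA,\ \dots,\ p_0A,\ p_0A',\ \dots,\ p_IA',\ A'.\tag{6}$$

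Its $2I+3$ consecutive pairs are called *$\nu$-links*. The two outer links get weight $r_I$, a link between $p_{i+1}$ and $p_i$ gets weight $r_i$, and the middle link gets weight $r_0$. By the triangle inequality, a link of weight $w$ is separated with $\nu$-probability at most $e^{-2w}$.

**Chains.** A *chain* from $\nu_0=\nu$ is a finite sequence in which the $j$-th element is a $\nu_{j-1}$-link, of weight $w_j$, and

$$\nu_j(z)\propto\nu_{j-1}(z)\,e^{w_j\chi_j(z)}.$$

Here $\chi_j(z)$ indicates that the block $z$ separates the $j$-th link. Each normalizing constant is at most $1+e^{-w_j}\le2$. A chain of length $k$ therefore satisfies

$$\mathbf E_{z\sim\nu}\exp\Big(\sum_{j\le k}w_j\chi_j(z)\Big)\le2^k.\tag{7}$$

Let $\mathcal L(\nu)$ be the list of the sets $U(\nu_k)$ over all chains of total weight less than $M$, including the empty chain.

For $U\in\mathcal L$ we single out a much smaller family of chains. At step $j$, the *witness* of an ordered pair $(\sigma,\sigma')$ of cells of $U$ is the first pair in $\sigma\times\sigma'$, in a fixed order, that lies in one cell of $U(\nu_{j-1})$, if such a pair exists. A *$U$-chain* takes each of its links from the path (6) of a witness.

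A block $z$ is *surprising* for $(U,\nu)$ if some $U$-chain from $\nu$ has total weight $W\ge M$ and $\sum_jw_j\chi_j(z)\ge W/2$. None of these objects depends on the unknown function $\mathrm{er}$.

**Lemma 6.** *For every $\nu$ and every $U\in\mathcal L$:*

*(a) $|\mathcal L(\nu)|\le e^{63dM}$.*

*(b) A block drawn from $\nu$ is surprising for $(U,\nu)$ with probability at most $e^{-M/4}$.*

*(c) Suppose $U,\nu$ are chosen before the next observed block and $\mathrm{osc}(\mathcal L(\nu))>2\,\mathrm{osc}(U)+(2I+3)\varepsilon$. Then that block is surprising for $(U,\nu)$ with conditional probability at least $1/2$.*

*Proof.* (a) Weights are positive multiples of $r_0$, so at most $2^{M/r_0}$ sequences of weights have sum less than $M$. A link of weight $r_i<M$ has both ends in the union of the ranges of $p_i$ and $p_{i+1}$. Given the preceding links, this leaves at most $e^{62dr_i}$ choices. Multiplying gives (a).

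(b) By (F1), $U$ has at most $e^{2d\kappa}$ cells. So a $U$-chain has at most $N=e^{4d\kappa}(2I+3)$ choices per step. For $C_1$ large, $e^{r_0/4}\ge4N$.

Consider a chain of length $k$ and weight $W\ge M$. Since also $W\ge kr_0$, inequality (7) and Markov's inequality bound the probability that it makes $z$ surprising by

$$2^ke^{-W/2}\le e^{-M/4}(2e^{-r_0/4})^k.$$

The sum over all $U$-chains is at most $e^{-M/4}\sum_{k\ge1}(2Ne^{-r_0/4})^k\le e^{-M/4}$.

(c) We build a $U$-chain whose links are all distant. As long as its weight is below $M$, the current set $U(\nu_j)$ belongs to $\mathcal L(\nu)$. So one of its cells contains $A,A'$ whose expected errors differ by more than $2\,\mathrm{osc}(U)+(2I+3)\varepsilon$.

The cells of $U$ that contain $A$ and $A'$ then have a witness. The expected errors of the witness pair differ by more than $(2I+3)\varepsilon$. Hence one link on its path is distant, and we append it.

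We end with a chain of weight $W\ge M$ that is determined before the block. The expected weight of its unseparated links is at most $W/4$. By Markov's inequality, this weight exceeds $W/2$ with probability at most $1/2$. $\square$

By (b) and Lemma 3, the learner can make surprises rare. By (c), one of the short lists it produces must then be good.

**Lemma 7.** *Let $F$ and $\mathcal L$ be determined by the past, and let $R\ge8\log(1/\delta)$. From the next $RB$ rounds one can compute a list $\mathcal L'$ of sets of at most $e^{C_0d\kappa}$ cuts, with*

$$\log|\mathcal L'|\le C_0d\,(H/R+\log n),$$

*such that with probability at least $1-2\delta$,*

$$\mathrm{osc}(\mathcal L')\le2\,\mathrm{osc}(\mathcal L)+C_0\log(2+H)\,(\gamma+1/B).$$

*The constant $C_0$ is universal.*

*Proof.* Let $c(U,\nu,z)$ indicate that $z$ is surprising for $(U,\nu)$. Only finitely many functions $c(\cdot,\nu,\cdot)$ occur, and we let $\Pi$ contain one $\nu$ for each. By Lemma 6(b), Lemma 3 applies with $\Omega=\mathcal L$ and $\rho=e^{-M/4}$.

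Run it on the $R$ blocks with uniform $w_1$ and $\eta=M/8$. It selects $\nu^{(b)}$ before block $b$. Put $\mathcal L'=\bigcup_b\mathcal L(\nu^{(b)})$. The size bounds follow from Lemma 6(a) and $|U(\nu)|\le e^{5r_0}$.

Let $U$ be a best member of $\mathcal L$. By Lemma 3(b), with probability at least $1-\delta$ the number of blocks $b$ that are surprising for $(U,\nu^{(b)})$ is at most

$$\frac8M\Big(H+\frac R8+Re^{-M/8}\Big)\le\Big(0.08+\frac1{16}+\frac{e^{-2}}2\Big)R<\frac R4.$$

Call block $b$ *successful* if it is surprising or if $\mathrm{osc}(\mathcal L(\nu^{(b)}))\le2\,\mathrm{osc}(U)+(2I+3)\varepsilon$. By Lemma 6(c), each block is successful with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, more than $R/4$ blocks are successful with probability at least $1-e^{-R/8}\ge1-\delta$.

When both events hold, some successful block is not surprising, and its list has the required oscillation. $\square$

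Iterating Lemma 7 and finishing with Theorem 2 proves our main result.

**Theorem 3.** *Let $K\ge0$, let $s\ge2$ be an integer, and put $\Lambda=\log(nd^*(2+K)/\delta)$. There is an estimate $\overline{\mathrm{er}}:\mathcal A\to\mathbb R$, computed from the samples, such that with probability at least $1-\delta$ all hyper-posteriors with $\mathrm{KL}(\mathcal Q\|\mathcal P)\le K$ satisfy*

$$|\mathrm{er}(\mathcal Q)-\overline{\mathrm{er}}(\mathcal Q)|\le C\sqrt{\frac{d+\log(1/\delta)}n}+\frac{(Cd)^{s+1}(nd^*)^{1/s}\Lambda^3\log(n/\delta)}n+C2^s\Lambda^2\gamma.\tag{8}$$

*Proof.* We may assume that the middle term is below $1$, since otherwise $\overline{\mathrm{er}}=0$ works. In particular $d,s,\Lambda\le n$. Below, $C'$ denotes universal constants that do not depend on the constant in (8), which we choose last.

*Making the class finite.* Apply Lemma 4 with $\eta=n(K+\log(16/\delta))$ and failure probability $\delta/4$. This changes $\mathrm{er}(\mathcal Q)$ by at most $1/n$. The range $F_0$ satisfies $\log(|F_0|+1)\le K_0:=5d\eta+1$.

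*Parameters.* Let $k=\lceil C'dn\log(2n)\rceil$ be the number of cuts in (F3) for accuracy $1/n$. Put

$$L=\lceil\log_2K_0\rceil,\qquad\delta'=\frac\delta{8Ls},\qquad\varphi=(4kdd^*)^{1/s},$$

$$R=\lceil C_0d\varphi+8\log(1/\delta')\rceil,\qquad B=\Big\lfloor\frac n{4LsR}\Big\rfloor.$$

Then $L\le C'\Lambda$ and $R\le C'd^2(nd^*)^{1/s}\log(n/\delta)$. Our assumption gives $B\ge2$.

*One reduction.* Suppose $K_j$ is an upper bound on $\log(|F_j|+1)$, with $K_j\le K_0+n$. Start with the list of all $k$-tuples of cuts of $F_j$. By (F1), its logarithmic size is at most $kd^*K_j$. By (2) and (F3), its oscillation is at most $1/n$.

Apply Lemma 7 to it $s$ times in succession, with $\delta'$. Each application replaces $H$ by at most $H/\varphi+C_0d\log n$. Thus $\log(n(2+H))\le C'\Lambda$ throughout, and we may start with $\kappa=C'\Lambda$. The final list has parameters

$$H\le\frac{K_j}{4d}+C_0sd\log n,\qquad\kappa\le(C'd)^s\Lambda.$$

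With probability at least $1-2s\delta'$, its oscillation is at most

$$\Delta:=C'2^s\Lambda\,(\gamma+1/B).$$

Now collect all cuts of all members of this list. Their cells refine those of the best member, so $\mathrm{er}$ varies by at most $\Delta$ on each cell. Let $F_{j+1}$ contain one algorithm from each cell, and map every element of $F_j$ to its representative. There are at most $e^{H+\kappa}$ collected cuts, so (F1) gives

$$\log(|F_{j+1}|+1)\le2d(H+\kappa)\le K_{j+1}:=K_j/2+(C'd)^{s+1}\Lambda.$$

Our assumption makes the last summand at most $n/2$. Hence $K_{j+1}\le K_0+n$, and the reduction can be repeated.

*Conclusion.* Perform $L$ reductions. They use at most $n/4$ rounds, that is, at most $n/2$ tasks. With probability at least $1-\delta/4$, the composed map $\psi:F_0\to F_L$ satisfies

$$\max_{A\in F_0}|\mathrm{er}(A)-\mathrm{er}(\psi A)|\le L\Delta\le C'2^s\Lambda^2\gamma+\frac{C's2^s\Lambda^3R}n.$$

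Moreover, $\log|F_L|\le1+2(C'd)^{s+1}\Lambda$.

Conditionally on the past, apply Theorem 2 to $F_L$ on the remaining tasks, with the uniform prior, failure probability $\delta/2$ and the largest admissible $J$. Our assumption ensures $a_0\ge20$. Since $J\le\log_2n$, the resulting estimate has error at most

$$C'\sqrt{\frac{d+\log(1/\delta)}n}+\frac{C'\log|F_L|}n+C'\Lambda\gamma$$

on all of $F_L$. Define $\overline{\mathrm{er}}(A)$ as its value at $\psi\pi_0A$. Adding the three errors gives (8). $\square$

The first term of (8) does not depend on $K$, and its order is optimal already for i.i.d. data [22]. For fixed $d$ and $\delta$, the choice $s\approx\sqrt{\log n}$ makes the second term $n^{-1+o(1)}\log^3(2+K)$. If $K\le\exp(n^\alpha)$ with $\alpha<1/6$, any constant $s$ with $1/s+3\alpha<1/2$ makes it $o(n^{-1/2})$.

With a held-out example the third term vanishes. In this range of $K$, the whole bound then has the same order as if the tasks were i.i.d. Without a held-out example, the task-level term is multiplied by $2^s\Lambda^2$. For moderate $K$ and small $m$, Theorem 2 or the earlier bounds can therefore be smaller. A union bound lets the learner use whichever guarantee is best.

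## 5 Limits of improvement

We first show on a toy example that no bound on $\mathrm{er}-\widehat{\mathrm{er}}$ can match (5) or (8). It adapts the binary search argument of Ben-David, Pál and Shalev-Shwartz [23].

In both constructions of this section, each $D_i$ is a point mass, the algorithms ignore their input samples, and $\ell$ is the 0/1-loss. Hence $\widehat{\mathrm{er}}_i=\mathrm{er}_i$, and one may take $\gamma=0$. The hyper-prior is uniform, so every $\mathcal Q$ has divergence at most $K=\log|\mathcal A|$.

**Proposition 1.** *Let $k$ divide $n-1$. There are $2^k$ algorithms with $d=1$ and a task process satisfying (1) such that, with probability at least $1/8$,*

$$\max_A\,[\mathrm{er}(A)-\widehat{\mathrm{er}}(A)]\ge\sqrt{\frac k{32(n-1)}}.$$

*Proof.* Let the algorithms return $2^k$ different threshold classifiers on the line. Divide tasks $2,\dots,n$ into $k$ equal groups. Within a group, all tasks use the input that bisects the remaining thresholds. Labels are independent fair signs, so (1) holds with $\mathrm{er}\equiv1/2$. After each group, keep the half of the thresholds that agrees with the majority label.

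If $V_j$ is the sum of the labels in group $j$, the surviving threshold has gap $G=\sum_j|V_j|/(2(n-1))$. Khintchine's inequality gives $\mathbf EG\ge\sqrt{k/(8(n-1))}$, and Cauchy–Schwarz gives $\mathbf EG^2\le k/(4(n-1))$. The Paley–Zygmund inequality completes the proof. $\square$

For $k=n-1$, the empirical error is off by a constant, while the estimate of Theorem 3 has error $O(n^{-1/2})$. Still, some dependence on $K$ remains for every estimate.

**Proposition 2.** *For integers $b,L\ge1$ there are $2^{b2^L}$ algorithms with $d\le2b$ such that, for every estimate $\overline{\mathrm{er}}$, some task process satisfying (1) has*

$$\mathbf E\max_A|\mathrm{er}(A)-\overline{\mathrm{er}}(A)|\ge\frac1{24}\min\Big\{1,\frac{bL}n\Big\}.$$

*Proof.* Build a tree of sets whose root $V$ has $2^{2^L}$ points. Identify each node of size $q^2\ge4$ with the affine plane of order $q$, and let its children be the lines. A node of size $2$ has its two singletons as children. Any two nodes are either nested or share at most one point.

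Let $\mathcal A=V^b$. An input is a pair $(a,Y)$, where $a\le b$ and $Y$ is a node or the complement of a node. Algorithm $A$ predicts $\mathbb I[A_a\in Y]$. Three nodes cannot have eight cells, and among $2b+1$ inputs three share a coordinate. Therefore $d\le2b$.

Put $\varepsilon=\frac13\min\{1,bL/n\}$ and draw $\theta\in V^b$ uniformly. Each coordinate has a current node $O\ni\theta_a$, initially $V$. Every task has label $1$ and a uniform coordinate $a$. If $|O|=q^2\ge4$, the set $Y$ is

- each of the $q+1$ lines of $O$ through $\theta_a$ with probability $\varepsilon/q$;
- $V\setminus O$ with probability $\varepsilon/q$;
- $V$ with probability $\varepsilon-\varepsilon/q$;
- empty otherwise.

If $|O|\le2$, then $Y$ is $\{\theta_a\}$ or $V$ with probability $\varepsilon$ each, and empty otherwise. Whenever a child of $O$ is drawn, it becomes the current node.

In every state, $Y$ contains $\theta_a$ with probability $2\varepsilon$ and each other point with probability $\varepsilon$. So for every $\theta$, condition (1) holds with

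$$\mathrm{er}(A)=1-\varepsilon-\frac\varepsilon b\,\big|\{a:A_a=\theta_a\}\big|.$$

The likelihood of the observations is constant on the product of the current nodes and zero outside it. Thus each $\theta_a$ is conditionally uniform on its current node. That node moves at most $3n\varepsilon/(2b)\le L/2$ times in expectation. With probability at least $1/2$, it therefore still has two or more points at the end.

Consequently, a minimizer of $\overline{\mathrm{er}}$ misses each $\theta_a$ with probability at least $1/4$, and its expected excess error is at least $\varepsilon/4$. This excess is at most $2\max_A|\mathrm{er}(A)-\overline{\mathrm{er}}(A)|$, so the claim holds for some $\theta$. $\square$

Here $bL$ is at least of order $d\log(K/d)$. For fixed $d$, the remainder in (8) is thus optimal up to a factor $n^{o(1)}$ and the exponent of $\log K$.

## 6 Conclusion

We have shown that the constant quality assumption of Pentina and Lampert allows all hyper-posteriors to be evaluated at the i.i.d. rate when the transfer algorithms have finite pseudo-dimension. At the environment level, the divergence from the hyper-prior enters only through a lower-order term, and only polylogarithmically. The usual empirical error cannot achieve this.

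Several questions remain open. The best exponent of $\log K$ in the remainder lies between $1$ and $3$. We do not know whether the remainder can be bounded by $\mathrm{poly}(d,\log n,\log K)/n$, or whether the extra factors on the task-level terms are necessary without held-out examples. Finally, our estimates solve very large zero-sum games, so efficient versions for concrete families of transfer algorithms would be of interest.

## Supplementary material

*Proof of Lemma 1.* Let $i=2t$ and condition on $E_1,\dots,E_{i-1}$ and on the $i$-th task. For a fixed hypothesis $h$, let $g(h)$ be the difference between its expected and empirical loss. By Hoeffding's lemma, $g(h)$ is sub-Gaussian with variance proxy $1/(4m)$, so $\mathbf Ee^{mg(h)^2}\le\sqrt2$. Hence $\xi=\log\mathbf E_{h\sim P_i}e^{mg(h)^2}$ is nonnegative and has expectation less than $1$.

The Jensen and Donsker–Varadhan inequalities give $m(\mathrm{er}_i(A)-\widehat{\mathrm{er}}_i(A))^2\le\mathrm{KL}(Q_i\|P_i)+\xi$. Therefore

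$$|\mathrm{er}_i(A)-\widehat{\mathrm{er}}_i(A)|\le\min\Big\{1,\sqrt{\mathrm{KL}(Q_i\|P_i)/m}\Big\}+\sqrt{\xi/m}.$$

Given all tasks and samples, $X_t(A)$ has expectation $\widehat{\mathrm{er}}_i(A)$. Taking expectations given $\mathcal G_{t-1}$ and using (1) proves (3). $\square$

*Proof of Lemma 2.* For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. With $x=-\lambda Y_t(A)$ this gives

$$\mathbf E\big[e^{\lambda b_t(A)-\lambda Y_t(A)-\lambda^2Y_t(A)^2}\,\big|\,\mathcal G_{t-1}\big]\le e^{\lambda b_t(A)}(1-\lambda b_t(A))\le1.$$

So the product of these exponentials over $t$, averaged over $A\sim\mathcal P$, has expectation at most $1$. Apply the Markov and Donsker–Varadhan inequalities, and use $Y_t^2\le5|Y_t|$. $\square$
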